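# The boundary of tractable inference for non-linear hidden Markov models on general state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact filters are known under sufficient conditions of an algebraic kind, and their cost is usually exponential in the dimension of the signal. We give a necessary and sufficient condition for inference in polynomial time. Suppose that independent copies of a Markov process are observed through noisy linear combinations. If the law of one copy at the sampling times is log-concave, the likelihood and the joint smoothing distribution can be approximated in polynomial time. For every other law, both tasks are impossible unless NP = RP. We deduce that a stationary scalar diffusion with drift $b$ and volatility $\sigma$ is tractable for all equally spaced designs exactly when $\sigma$ is constant and $b'+b^2/\sigma^2$ is convex. For Cox–Ingersoll–Ross and Wright–Fisher signals with shape parameter $\alpha$, observed at $T+1$ times through non-conjugate counts, we find a sharp computational transition at $\alpha=1+T/2$. The case $T=0$ settles a question on latent Dirichlet allocation.

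## 1 Introduction

A hidden Markov model (HMM) treats data collected over time as noisy measurements of an unobserved Markov process, the signal. Often the signal has many coordinates and each measurement blends several of them. A bond yield depends on several factors, a sequencing read is compatible with several strains, and a word can come from several topics. See Cappé et al. (2005) for the general theory, and Ghahramani and Jordan (1997) for signals with independent coordinates.

Let $X_t\in\mathbb R^K$ be the signal, $x_{0:T}$ its values at the sampling times and $y_{0:T}$ the data. Inference rests on the likelihood $p(y_{0:T})$ and on the joint smoothing distribution $p(x_{0:T}\mid y_{0:T})$, whose last marginal is the filter.

For linear Gaussian models these are obtained at a cost polynomial in $K$ and $T$. Beneš (1981) found a finite-dimensional filter for scalar diffusions with unit volatility for which $b'+b^2$ is quadratic. Chaleyat-Maurel and Genon-Catalot (2006) introduced computable filters, which are finite mixtures of growing size, and Papaspiliopoulos and Ruggiero (2014) derived them from duality. Kon Kam King et al. (2021) extended this approach to the likelihood and to smoothing, with Cox–Ingersoll–Ross (CIR) and Wright–Fisher (WF) signals as the main examples. More general duals appear in Kon Kam King et al. (2024) and Boetti and Ruggiero (2024).

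The methods based on duality need conjugate observations, and their mixtures have exponentially many components in $K$. They leave open which signals allow efficient inference by any method. This article answers that question for signals with independent, identically distributed coordinates observed through linear combinations, and for WF signals.

1. Inference is tractable if the law of one coordinate at the sampling times is log-concave, and NP-hard otherwise (Theorem 1). The hardness needs no regularity assumption.
2. The scalar diffusions that are tractable for all designs are those satisfying Beneš' condition with "quadratic" replaced by "convex" (Theorem 2).
3. For CIR and WF signals the boundary is $\alpha=1+T/2$ (Theorems 3 and 4). Above it, neither conjugacy nor low dimension is needed.
4. For typical data from a CIR model, much longer series remain tractable (Proposition 5).

The use of log-concavity in state-space models is well established (Paninski et al., 2010), and the algorithms we call on are those of Applegate and Kannan (1991) and Lovász and Vempala (2006, 2007). Our contribution is the converse and the location of the boundary.

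The closest earlier result we know is due to Sontag and Roy (2011), who studied a static Dirichlet vector observed through a mixture. They noted that posterior sampling is tractable for $\alpha\ge1$, proved hardness when $\alpha$ vanishes rapidly with the size of the instance, and left the general case open. Theorem 4 covers every fixed rational $\alpha<1$. Chen et al. (2017) proved hardness of optimisation for a class of concave penalties. Encoding maximum cut by gadgets with two phases is an idea from spin systems; see Sly (2010).

Section 2 states the dichotomy and applies it to diffusions. Section 3 treats count observations, Section 4 treats long series, and Section 5 concludes. All proofs are in the Appendix.

## 2 Tractable inference for a class of HMMs

### 2.1 Setting and inferential goals

Let $\xi$ be a real-valued stationary Markov process, and let the coordinates $X^1,\dots,X^K$ of the signal be independent copies of $\xi$. Data are collected at times $0,\Delta,\dots,T\Delta$, and we write $X_i$ for $X_{i\Delta}$. For a $J\times K$ loading matrix $A$ with rows $a_j$, the observations are conditionally independent, with

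$$Y_i\mid X_i=x\ \sim\ \mathrm N(Ax,I).\tag{1}$$

An *instance* consists of $K$, $T$ and rational $A$ and $y_{0:T}$. Its *size* is its bit length plus the sum of the absolute values of the numbers in it. We call inference **tractable** if a randomised algorithm performs both of the following tasks in time polynomial in the size and in $1/\varepsilon$.

- **(L)** Estimate $p(y_{0:T})$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.
- **(S)** Draw from a law within total variation distance $\varepsilon$ of $p(x_{0:T}\mid y_{0:T})$.

We call inference **hard** if approximating $p(y_{0:T})$ within a factor 2 is NP-hard, and (S) cannot be performed in polynomial time unless NP = RP.

### 2.2 Conditions for tractable inference

Let $\mu_T$ be the law of $(\xi_0,\xi_\Delta,\dots,\xi_{T\Delta})$ on $\mathbb R^{T+1}$.

**Assumption 1 (Evaluation).** The process $\xi$ has a stationary density $\pi$ and a transition density $P_\Delta$, which can be evaluated at unit cost.

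This only specifies how an algorithm accesses the signal. It plays no part in the hardness results.

**Assumption 2 (Log-concavity).** The law $\mu_T$ is log-concave.

A probability measure is log-concave if it has a log-concave density on some affine subspace. Such measures are closed under linear maps and weak limits, and marginals of log-concave functions are log-concave (Prékopa, 1973; Borell, 1974).

### 2.3 The dichotomy

**Theorem 1.** *Fix $\xi$ and $\Delta$, and consider the model (1).*

*(i) Under Assumption 1, inference is tractable on the set of all instances whose $T$ satisfies Assumption 2.*

*(ii) If Assumption 2 fails for a given $T$, inference is hard for that $T$. More precisely, for some $c_0>0$ it is NP-hard to approximate the likelihood within a factor $e^{c_0K}$. Moreover, a polynomial-time algorithm for (S) with $\varepsilon=1/2$ implies NP = RP.*

The proof of (ii) shows that linear measurements can amplify any failure of log-concavity, however slight, into a posterior concentrated near two points. For diffusions, the condition can be read from the coefficients.

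**Theorem 2.** *Let $\xi$ be a stationary solution of $\mathrm d\xi_t=b(\xi_t)\,\mathrm dt+\sigma(\xi_t)\,\mathrm dB_t$ which never leaves an open interval $I$, where $b,\sigma\in C^1(I)$ and $\sigma>0$. Then $\mu_T$ is log-concave for all $T$ and $\Delta$ if and only if*

$$\sigma\ \text{is constant}\qquad\text{and}\qquad b'+b^2/\sigma^2\ \text{is convex on } I.\tag{2}$$

*Hence, under (2) and Assumption 1, inference is tractable for series of any length. If (2) fails, inference is hard for some fixed $T$ and $\Delta$.*

For example, take $\sigma=1$ and $b(x)=-ax-x^3$. Then (2) holds exactly when $a\ge\sqrt3$. For $0<a<\sqrt3$ the stationary law is strongly log-concave, and yet inference is hard.

### 2.4 Illustration

The CIR and WF diffusions have non-constant volatility. We now find how many sampling times are compatible with log-concavity.

#### 2.4.1 Cox–Ingersoll–Ross signals

After rescaling space and time, the CIR process solves

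$$\mathrm d\xi_t=\tfrac12(\alpha-\xi_t)\,\mathrm dt+\sqrt{\xi_t}\,\mathrm dB_t,$$

with stationary law $\mathrm{Ga}(\alpha,1)$. In the notation of Kon Kam King et al. (2021), $\alpha=\delta/2$. Put

$$\rho=e^{-\Delta/4},\qquad c=\frac{\rho}{1-\rho^2},\qquad \Phi(w)=\sum_{l\ge0}\frac{w^{2l}}{l!\,(\alpha)_l},$$

where $(\alpha)_l$ is the rising factorial. The transition density is

$$P_\Delta(x'\mid x)=\pi(x')\,(1-\rho^2)^{-\alpha}\,e^{-c\rho(x+x')}\,\Phi\big(c\sqrt{xx'}\big).\tag{3}$$

#### 2.4.2 Wright–Fisher signals

The WF diffusion with $K\ge2$ types has generator

$$\frac12\sum_{k,l}x_k(\delta_{kl}-x_l)\,\partial_k\partial_l+\frac12\sum_k(\alpha_k-\theta x_k)\,\partial_k,\qquad\theta=\sum_k\alpha_k,$$

on the simplex. We start it from its stationary law $\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$. Its coordinates are dependent, so Theorem 1 does not cover it. The same threshold nevertheless appears.

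**Theorem 3.** *Let $\Delta>0$ and $T\ge0$.*

*(i) For the CIR process, $\mu_T$ is log-concave if and only if $\alpha\ge1+T/2$.*

*(ii) For the WF diffusion, the law of $(X_0,\dots,X_T)$ is log-concave if $\min_k\alpha_k\ge1+T/2$.*

For $T=0$ this is Feller's condition for the boundary to be inaccessible. Each further sampling time raises it by one half. The proof represents the trajectory of each coordinate as the diagonal of a random positive definite matrix, whose density is explicit.

## 3 Count observations

The natural emissions for these two signals are

$$\text{CIR:}\quad Y_{ij}\mid X_i=x\ \overset{\text{ind}}{\sim}\ \mathrm{Po}(a_j\cdot x),\qquad\qquad\text{WF:}\quad Y_i\mid X_i=x\ \sim\ \mathrm{MN}(N_i,Ax).\tag{4}$$

Here $A$ is nonnegative with no zero row. In the WF case its columns sum to one and the sample sizes $N_i\ge0$ are given. The conjugate case is $A=I$. When the parameters are part of an instance, we add $\theta=\sum_k\alpha_k$, $\Delta$ and $1/\Delta$ to its size.

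**Theorem 4.** *Consider $K$ independent CIR processes with shapes $\alpha_k$, or a $K$-type WF diffusion, observed as in (4).*

*(i) Inference is tractable on the set of all instances with $\min_k\alpha_k\ge1+T/2$.*

*(ii) Fix $T\ge0$ and a rational $0<\alpha<1+T/2$. Inference is hard on the instances with all $\alpha_k=\alpha$. For CIR signals this holds for every fixed $\Delta$, with bounded counts and loadings. For WF signals $\Delta$ is part of the instance.*

Part (i) does not need the WF transition density to be evaluated. For CIR signals, the proof of (ii) also shows that sampling from the filter alone is hard.

With $T=0$, the WF model is latent Dirichlet allocation with known topics. Theorem 4 then shows that $\alpha=1$ is the exact threshold for the sampling problem of Sontag and Roy (2011).

## 4 Long series

The hard CIR instances force the signal to unusually large values. Below a certain level, log-concavity holds for series of any length.

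**Proposition 5.** *Consider the CIR process with $\alpha\ge2$, and let $x_*=(\alpha-1)(2\alpha-3)\Delta/4$. For every $T$, the density of $\mu_T$ is log-concave on $(0,x_*]^{T+1}$.*

*Consequently, under (1) or (4), a polynomial-time algorithm performs (L) and (S) with error $O(\varepsilon)$ on a set of data whose probability under the model is at least*

$$1-\varepsilon^{-1}K(T+1)\,2^\alpha e^{-x_*/2}.$$

For fixed $\Delta$ and large $\alpha$, typical data are therefore tractable for $KT$ exponentially large in $\alpha^2$. Arbitrary data are tractable only for $T\le2\alpha-2$.

## 5 Discussion

Duality makes the cost of inference polynomial in the number of observations. Once measurements mix the coordinates, the cost in the dimension is governed by a different property, the log-concavity of the sampled trajectory. When that property fails, no pruning rule, particle method or Markov chain can be both fast and accurate on all data, unless NP = RP.

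Two limitations should be noted. The hardness results concern worst-case data, and the boundary for typical data is not determined here. The algorithms are general-purpose ones for log-concave functions, and we have not tried to make them practical.

## Appendix

We write poly for a quantity bounded by a polynomial in the size and in $1/\varepsilon$.

### Two quoted results and a reduction

**Fact A** (Applegate and Kannan, 1991; Lovász and Vempala, 2006, 2007). *Let $F$ be log-concave on a $D$-dimensional Euclidean space. Suppose two concentric balls of radii $r_0<r_1$ are given, with $|\log F|\le b_0$ on the smaller and $F=0$ outside the larger. Then one can estimate $\int F$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, and sample from $F/\int F$ within total variation $\varepsilon$. The number of evaluations of $F$ and of arithmetic operations is polynomial in $D$, $b_0$, $r_1/r_0$ and $1/\varepsilon$.*

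By concavity, these hypotheses give $\log F\le b_0(1+2r_1/r_0)$ everywhere.

For a cubic graph on $n$ vertices and $\tau\in\{\pm1\}^n$, let $H(\tau)$ be the number of edges $pp'$ with $\tau_p=\tau_{p'}$. Put $H_*=\min_\tau H(\tau)$.

**Fact B** (Berman and Karpinski, 1999; Alimonti and Kann, 2000). *There is $\varepsilon_0>0$ such that, given a cubic graph and an integer $H_0$, it is NP-hard to distinguish $H_*\le H_0$ from $H_*>H_0+\varepsilon_0n$.*

**Lemma 6.** *Suppose that for arbitrarily large $\beta$ there are a constant $\zeta$ and a polynomial-time map from cubic graphs to instances with $K=O(n)$, together with a polynomial-time function $\hat\tau$ of $x_{0:T}$, such that for all $\tau$*

$$\Big|\log\big\{p(y_{0:T})\,\mathbb P(\hat\tau=\tau\mid y_{0:T})\big\}-\zeta n+\beta H(\tau)\Big|\le3n.\tag{5}$$

*Then the conclusions of Theorem 1(ii) hold.*

*Proof.* Fix such a $\beta$ with $\beta\varepsilon_0>20$. Summing over $\tau$ gives

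$$|\log p(y_{0:T})-\zeta n+\beta H_*|\le4n.$$

Rational approximations of the constants $\zeta$ and $\beta$ can be built into the reduction. An estimate of the likelihood within a factor $e^n$ then determines $H_*$ within $7n/\beta<\varepsilon_0n/2$, which decides the problem in Fact B.

Also, by (5),

$$\mathbb P\big(H(\hat\tau)>H_*+\varepsilon_0n\mid y_{0:T}\big)\le2^ne^{6n-\beta\varepsilon_0n}\le1/4.$$

If $H_*\le H_0$, a sampler with error $1/2$ therefore yields $H(\hat\tau)\le H_0+\varepsilon_0n$ with probability at least $1/4$. If $H_*>H_0+\varepsilon_0n$, it never does. Hence NP = RP. ∎

### Proof of Theorem 1

**Part (i).** Let $F(x_{0:T})=p(x_{0:T},y_{0:T})$. It is log-concave, and its integral is the likelihood.

The emission densities are at most 1, and Jensen's inequality gives $\log p(y_{0:T})\ge-\text{poly}$. Being log-concave, $\pi$ has exponential tails. Hence restricting $F$ to a ball of radius poly removes at most a fraction $\varepsilon$ of its mass.

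Let $m$ be the mean of $\pi$. A log-concave density is positive and continuous near its mean. Thus $\log\pi$ is bounded near $m$ and, when $T\ge1$, $\log P_\Delta$ is bounded near $(m,m)$. So $|\log F|\le\text{poly}$ on a ball of fixed radius around the point with all entries equal to $m$, and Fact A applies.

**Part (ii).** A *gadget* is a triple $(A,y_{0:T},w)$ with real entries and $w\in\mathbb R^K$, for some $K$. Its *output* is the posterior law of

$$Z=\sum_kw_kX^k_{0:T}\in\mathbb R^{T+1}.$$

Let $\mathcal C$ be the weak closure of the set of outputs. The output depends continuously on the triple, so the outputs of rational gadgets are dense in $\mathcal C$.

*Step 1: $\mathcal C$ contains a symmetric law carried by a sphere of positive radius centred at 0.*

Let $g$ be the density of $\mu_T*\mathrm N(0,\epsilon^2I)$. For some $\epsilon>0$ it is not log-concave, since otherwise its weak limit $\mu_T$ would be. Fix such an $\epsilon$. As $g$ is positive and continuous, there are $m,s_0\in\mathbb R^{T+1}$ such that

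$$\phi(s)=\log g(m+s)+\log g(m-s)$$

satisfies $\phi(s_0)>\phi(0)$. The function $\phi$ is even, continuous and bounded above.

The function $\Psi(\eta)=\max_s\{\phi(s)-\eta|s|^2\}$ is convex on $(0,\infty)$, and $-|s|^2$ is a subgradient for every maximiser $s$. Choose a point $\eta$ of differentiability with $\eta|s_0|^2<\phi(s_0)-\phi(0)$. Then all maximisers have the same norm, and this norm is positive.

Take $2r$ coordinates, with trajectories $u_1,\dots,u_r,v_1,\dots,v_r\in\mathbb R^{T+1}$, and consider

$$\int_{\mathbb R^{T+1}}\exp\Big\{-r\eta|s|^2-\frac1{2\epsilon^2}\sum_{a=1}^r\big(|u_a-m-s|^2+|v_a-m+s|^2\big)\Big\}\,\mathrm ds.$$

This Gaussian integral factorises over the sampling times, with the same positive definite quadratic form at each time. It is therefore proportional to $\prod_i\exp\{-\frac12|A(x_i-m_i\mathbf 1)|^2\}$ for a single matrix $A$. This is the emission term of (1) for the data $y_i=m_iA\mathbf 1$.

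Use the integrand to extend the posterior to the auxiliary variable $s$. The marginal density of $s$ is proportional to $\exp\{r(\phi(s)-\eta|s|^2)\}$. Given the signal, $s$ is Gaussian with covariance $O(1/r)$ and mean

$$Z=\frac{\sum_a(u_a-v_a)}{2r(1+\eta\epsilon^2)}.$$

As $r\to\infty$, the symmetric law of $s$ concentrates on the compact set of maximisers, and $s-Z\to0$ in probability. Any limit point of the law of $Z$ is as required.

*Step 2: $\mathcal C$ contains $\frac12(\delta_z+\delta_{-z})$ for some unit vector $z$.*

Let $\lambda\in\mathcal C$, $y\in\mathbb R^{T+1}$ and $q>0$. Consider the probability measure proportional to

$$e^{-q^2|Z+Z'-y|^2/2}\,\lambda(\mathrm dZ)\,\lambda(\mathrm dZ').\tag{6}$$

Under (6), the law of $Z-Z'$ belongs to $\mathcal C$. Indeed, if $\lambda$ is an output, take two copies of the gadget and add the row $q(w,w)$ with data $qy$. The general case follows because (6) is weakly continuous in $\lambda$.

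Among the laws described in Step 1, choose $\lambda$ whose support spans a subspace $E$ of least dimension. Suppose $\dim E\ge2$. Then the support contains points $z_1\ne\pm z_2$. Put $y=z_1+z_2\neq0$ and let $q\to\infty$ in (6).

Every limit point is exchangeable and carried by $\{Z+Z'=y\}$. Since $|Z|=|Z'|=|z_1|=|z_2|$, on this set we have

$$|Z-Z'|=|z_1-z_2|>0,\qquad (Z-Z')\cdot y=0.$$

The limit law of $Z-Z'$ is thus of the kind in Step 1, and it is carried by $E\cap y^\perp$. This contradicts minimality. So $\dim E=1$, and rescaling $w$ gives the claim.

*Step 3: the reduction.*

Fix an integer $q$, put $\beta=2q^2$, and choose $\epsilon_1>0$ with $9q^2\epsilon_1\le1$ and $\epsilon_1e^{3\beta}\le1$. By Step 2 there is a rational gadget for which each of the events $|Z-z|<\epsilon_1$ and $|Z+z|<\epsilon_1$ has probability at least $1/4$, and the probability that neither occurs is at most $\epsilon_1$. Call the gadget *bad* when neither occurs.

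Given a cubic graph, place a copy of the gadget at each vertex $p$. For each edge $pp'$, add a row measuring $q(Z_p+Z_{p'})$, with data 0. Let $\hat\tau_p$ be the sign of a fixed rational linear form in $Z_p$ that is positive on the first event and negative on the second.

There are $3n/2$ edges. So for a constant $\zeta$,

$$p(y_{0:T})\,\mathbb P(\hat\tau=\tau\mid y_{0:T})=e^{\zeta n}\,\mathbb E\Big[\exp\Big\{-\frac{q^2}2\sum_{pp'}|Z_p+Z_{p'}|^2\Big\};\ \hat\tau=\tau\Big],$$

where under $\mathbb E$ the $Z_p$ are independent with the output law.

If neither end of an edge is bad, $\frac12|Z_p+Z_{p'}|^2$ is within $6\epsilon_1$ of $2\cdot\mathbf 1\{\hat\tau_p=\hat\tau_{p'}\}$. These errors change the exponent by at most $9q^2\epsilon_1n\le n$. Restricting to the event that no gadget is bad, the expectation is at least $(4e)^{-n}e^{-\beta H(\tau)}$.

For an upper bound, sum over the set $S$ of bad vertices and discard the edges that meet $S$. This gives

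$$\sum_S\epsilon_1^{|S|}\,e^{\,n-\beta(H(\tau)-3|S|)}\le(2e)^ne^{-\beta H(\tau)}.$$

Thus (5) holds, and Lemma 6 completes the proof. ∎

### Proof of Theorem 2

The stationary density $\pi$ is positive and continuous on $I$. When $\sigma=1$, write $\pi=\psi^2$, so that $b=\psi'/\psi$, and put $W=(b'+b^2)/2$. By Girsanov's theorem and Itô's formula, the law of $(\xi_s)_{s\le t}$ then has density

$$\psi(B_0)\,\psi(B_t)\,\exp\Big\{-\int_0^tW(B_s)\,\mathrm ds\Big\}\,\mathbf 1\{B_{[0,t]}\subset I\}\tag{7}$$

with respect to Wiener measure with Lebesgue initial distribution.

**Necessity.** As $\Delta\to0$, the vector formed by $\xi_0$ and the $T$ increments divided by $\sqrt\Delta$ converges in law to $(\xi_0,\sigma(\xi_0)G)$, where $G\sim\mathrm N(0,I_T)$ is independent of $\xi_0$. The limit is log-concave. Hence, for every $T$,

$$(x,v)\mapsto\log\pi(x)-T\log\sigma(x)-\frac{|v|^2}{2\sigma(x)^2}$$

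is concave. Taking $v=0$ and $T\to\infty$ shows that $\log\sigma$ is convex.

Now take $T=1$, replace $v$ by $sv$, divide by $s^2$ and let $s\to\infty$. This shows that $v^2/\sigma(x)^2$ is convex. Its sublevel set $\{|v|\le\sigma(x)\}$ is then convex, so $\sigma$ is concave. A positive function that is concave and log-convex is constant. By rescaling we may take $\sigma=1$.

The function $x\mapsto\mathbb P(\sup_{s\le t}|\xi_s-x|\le\epsilon)$ is log-concave, being the limit of the same probabilities over dyadic grids. Divide it by the Wiener measure of the tube, which does not depend on $x$, and let $\epsilon\to0$. By (7) the limit is $\psi(x)^2e^{-tW(x)}$. This is log-concave for all $t$, so $W$ is convex.

**Sufficiency.** This follows the argument of Brascamp and Lieb (1976). Take $\sigma=1$. Let $k_t(x,x')$ be the Gaussian transition density multiplied by the Brownian bridge expectation of the last two factors in (7).

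Replace $I$ by a compact subinterval, and evaluate both the integral and the constraint on a dyadic grid. The resulting kernel is log-concave in $(x,x')$ by Prékopa's theorem. Refining the grid and then enlarging the subinterval shows that $k_t$ is log-concave.

For a compact interval $I_0\subset I$, ergodicity gives, as $t\to\infty$,

$$\int_{I_0}k_t(x,x')\,\mathrm dx'=\psi(x)\,\mathbb E_x\big[(\mathbf 1_{I_0}/\psi)(\xi_t)\big]\to\psi(x)\int_{I_0}\psi .$$

So $\psi$ is log-concave. By (7), $\mu_T$ has the density $\psi(x_0)\psi(x_T)\prod_ik_\Delta(x_{i-1},x_i)$, which is log-concave. ∎

### Proof of Theorem 3

The case $T=0$ is immediate from the gamma and Dirichlet densities, so let $T\ge1$. For $\alpha>1/2$, let $\omega_\alpha$ be the law on $(-1,1)$ with density proportional to $(1-s^2)^{\alpha-3/2}$. The next lemma is a known property of random correlation matrices (Joe, 2006).

**Lemma 7.** *Let $\alpha>T/2$. Consider the measure $\det(G)^{\alpha-1-T/2}\,\mathrm dG$ on positive definite matrices indexed by $0,\dots,T$. Its image under $x_i=G_{ii}$, $R_i=G_{i-1,i}/\sqrt{x_{i-1}x_i}$ is a constant multiple of*

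$$\prod_{i=0}^Tx_i^{\alpha-1}\mathrm dx_i\ \prod_{i=1}^T\omega_\alpha(\mathrm dR_i).$$

*Proof.* Write $G_{ij}=\sqrt{x_ix_j}\,C_{ij}$. The measure becomes $\prod_ix_i^{\alpha-1}\mathrm dx_i\cdot\det(C)^{\alpha-1-T/2}\,\mathrm dC$.

Let $C'$ be the leading $T\times T$ block of $C$, and write the rest of the last column as $C'^{1/2}w$ with $|w|<1$. Then $\det C=(1-|w|^2)\det C'$ and $\mathrm dC=\det(C')^{1/2}\,\mathrm dC'\,\mathrm dw$. So $C'$ has the law of the same form for $T-1$. The vector $w$ is independent of it, with density proportional to $(1-|w|^2)^{\alpha-1-T/2}$.

Finally, $R_T$ is the projection of $w$ on a unit vector determined by $C'$. By rotational invariance it is independent of $C'$ and has law $\omega_\alpha$. Induction completes the proof. ∎

**Part (i).** Let $\alpha\ge1+T/2$. If $R\sim\omega_\alpha$, expanding the exponential gives $\mathbb Ee^{2wR}=\Phi(w)$.

Let $\Sigma_{ij}=\rho^{|i-j|}$, and let $d_i$ be the number of neighbours of $i$ in $\{0,\dots,T\}$. The matrix $\Sigma^{-1}$ is tridiagonal, with diagonal entries $1+c\rho d_i$ and adjacent entries $-c$. By (3) and Lemma 7, $\mu_T$ is the law of the diagonal of a matrix with density proportional to

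$$\det(G)^{\alpha-1-T/2}\,e^{-\operatorname{tr}(\Sigma^{-1}G)}.\tag{8}$$

This is the Wishart representation of the multivariate gamma law (Krishnamoorthy and Parthasarathy, 1951). Since $\log\det$ is concave, (8) is log-concave, and hence so is $\mu_T$.

For the converse we record an estimate valid for all $\alpha>0$ and $T\ge0$. Put $\kappa=1+T/2-\alpha$. The density of $\mu_T$ is proportional to $\varrho_c(x)\exp(-\sum_i\gamma_ix_i)$, where

$$\varrho_c(x)=\prod_{i=0}^Tx_i^{\alpha-1}\prod_{i=1}^T\Phi\big(c\sqrt{x_{i-1}x_i}\big)\,e^{-c(x_{i-1}+x_i)},\qquad\gamma_i=1-\frac{d_i\rho}{1+\rho}.\tag{9}$$

We claim that

$$\varrho_c(x)\le C\,(1+x_T)^{-\kappa}\prod_i(x_i\wedge1)^{\alpha-1}.\tag{10}$$

We also claim that the reverse inequality holds, with $1/C$ in place of $C$, when $d:=\sum_i|\sqrt{x_i}-\sqrt{x_{i-1}}|\le T$. The constant $C$ is uniform for $c$ in a compact subset of $(0,\infty)$.

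Indeed, Bessel asymptotics give $\Phi(w)\asymp(1+w)^{1/2-\alpha}e^{2w}$, so

$$\varrho_c(x)\asymp\prod_{i=0}^T(x_i\wedge1)^{\alpha-1}(1+x_i)^{\alpha-1}\prod_{i=1}^T\big(1+\sqrt{x_{i-1}x_i}\big)^{1/2-\alpha}e^{-c(\sqrt{x_i}-\sqrt{x_{i-1}})^2}.$$

Each of $1+x_i$ and $1+\sqrt{x_{i-1}x_i}$ is within a factor $2(1+d)^2$ of $1+x_T$. Their exponents add up to $-\kappa$, and the Gaussian factors absorb any power of $1+d$. This proves both claims.

In particular, $\log\varrho_c(s\mathbf 1)=-\kappa\log s+O(1)$ as $s\to\infty$. A concave function that tends to $-\infty$ does so at least linearly. So $\mu_T$ is not log-concave when $\kappa>0$.

**Part (ii).** Put $\lambda=\theta-1$, let $C^\lambda_j$ be the Gegenbauer polynomials, and define

$$h(z)=\sum_{j\ge0}e^{-j(j+2\lambda)\Delta/8}\,\frac{j+\lambda}{\lambda}\,C_j^\lambda(z),\qquad|z|\le1.$$

Relative to the Dirichlet law $\pi$, the WF transition density is $\sum_me^{-m(m+\theta-1)\Delta/2}Q_m(x,x')$, where $Q_m$ is the reproducing kernel of the orthogonal polynomials of degree $m$ (Griffiths, 1979). When all $\alpha_k>1/2$, Xu (1998) showed that

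$$Q_m(x,x')=\frac{2m+\lambda}{\lambda}\ \mathbb E\,C^\lambda_{2m}\Big(\sum_k\sqrt{x_kx_k'}\,R_k\Big),\qquad R_k\overset{\text{ind}}{\sim}\omega_{\alpha_k}.$$

Odd polynomials of this sum have mean zero. Hence $P_\Delta(x'\mid x)=\pi(x')\,\mathbb E\,h(\sum_k\sqrt{x_kx'_k}R_k)$.

Consider the convex set of $K$-tuples of positive definite matrices with $\sum_kG^k_{ii}=1$ for all $i$, and on it the density proportional to

$$\prod_k\det(G^k)^{\alpha_k-1-T/2}\ \prod_{i=1}^Th\Big(\sum_kG^k_{i-1,i}\Big).\tag{11}$$

The constraints involve only the diagonals. So by Lemma 7 the diagonals have the law of $(X_0,\dots,X_T)$. It remains to prove that $h$ is log-concave.

The function $h$ is the density at time $\Delta$, relative to $\omega_\theta$, of the diffusion started at 1 with generator

$$\mathcal L=a\,\partial^2+b\,\partial,\qquad a=\frac{1-z^2}8,\qquad b=-\frac{(2\lambda+1)z}8.$$

Its kernel is continuous on $[-1,1]^2$, and the laws proportional to $(2+z)^m\omega_\theta(\mathrm dz)$ converge to $\delta_1$. So $h$ is a pointwise limit of multiples of $e^{\Delta\mathcal L}(2+z)^m$, and it suffices to treat these.

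The function $e^{t\mathcal L}(2+z)^m$ is a polynomial in $z$, and it is at least 1 on $[-1,1]$. Let $\phi$ be its logarithm and $w=\phi''$. Differentiating $\partial_t\phi=a(\phi''+\phi'^2)+b\phi'$ twice gives

$$\partial_tw=aw''+(2a'+b+2a\phi')\,w'+(a''+2b'+4a'\phi'+2aw)\,w+a''\phi'^2 .$$

The last term is nonpositive. The coefficient of $w$ is at most some $C$ on $[0,\Delta]\times[-1,1]$, and $w\le0$ at $t=0$.

Suppose $e^{-(C+1)t}w$ had a positive maximum. At that point $\partial_tw\ge(C+1)w>0$. If $|z|<1$ there, then $w'=0$ and $w''\le0$. If $z=\pm1$, then $a=0$, $\pm w'\ge0$ and $\pm(2a'+b)<0$. In both cases the equation gives $\partial_tw\le Cw$, a contradiction. Hence $w\le0$. ∎

### Proof of Theorem 4

**Part (i).** Let $F_0$ be the product over $k$ of the functions (8) in the CIR case, and the function (11) in the WF case. Let $F$ be $F_0$ times the emission probabilities evaluated at the diagonals. Both are log-concave. The likelihood is $\int F/\int F_0$, and the diagonals of a draw from $F$ follow the joint smoothing distribution. We check the hypotheses of Fact A.

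The WF domain is bounded. In the CIR case we truncate as in Theorem 1(i), using the gamma tails of the diagonal entries.

For the inner ball, take Frobenius radius $1/2$ around $G^k=I$ in the CIR case, and radius $1/(2K)$ around $G^k=I/K$ in the WF case. On this ball the logarithms of the determinant, exponential and emission factors are at most poly in absolute value.

Only $h$ remains, and its argument lies in $[-1/2,1/2]$ on the ball. The $j$th term of its series is at most $(4\lambda)^je^{-j^2\Delta/8}$ in absolute value. Hence $\log h\le\text{poly}$, and $h$ can be evaluated in time polynomial in the size and the number of digits required.

For a lower bound, note that under $\mathcal L$ the process $(1+z)/2$ is a two-type WF diffusion with both parameters $\theta-1/2$, run at speed $1/4$. The mixture form of its transition function (Ethier and Griffiths, 1993) gives

$$h(z)=\sum_mq_m\,\frac{(2\theta-1)_m}{(\theta-1/2)_m}\Big(\frac{1+z}2\Big)^m\ \ge\ \sum_mq_m\Big(\frac{1+z}2\Big)^m.$$

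Here $(q_m)$ is the law at time $\Delta/4$ of a death process started from infinity, with rates at least $m^2/2$. Its mean $\bar m$ satisfies $\bar m'\le-\bar m^2/2$, so it is at most $8/\Delta$ at that time. Jensen's inequality gives $h(z)\ge((1+z)/2)^{8/\Delta}$. Fact A now applies.

**Part (ii).** We need a gadget with nonnegative loadings. Let $\kappa=1+T/2-\alpha>0$, and fix an integer $r>(T+1)/\kappa$.

**Lemma 8.** *For an integer $M$ and reals $b_0,\dots,b_T$, put $g_i(s)=(s/M)^{M^2}e^{-(M+b_i)(s-M)}$. Let $u_1,\dots,u_r,v_1,\dots,v_r\in\mathbb R_+^{T+1}$ have joint density proportional to*

$$\prod_a\varrho_c(u_a)\,\varrho_c(v_a)\ \prod_{i,a,a'}g_i(u_{a,i}+v_{a',i}).\tag{12}$$

*Let $M\to\infty$ with $c$, $1/c$ and the $b_i$ bounded. Then $(U,V)=(u_{1,T},v_{1,T})/M$ converges in law, with all moments, to the uniform law on $\{(1,0),(0,1)\}$.*

*Proof.* For $t>-1$ we have $\log(1+t)-t\le-t^2/(2+2|t|)$. So for large $M$ we get $g_i(s)\le Ce^{-|s-M|}$ for all $s$. Also $g_i\ge1/C$ on $[M,M+2]$.

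Let all entries of the $u_a$ range over $[M,M+1]$, and all entries of the $v_a$ over $[0,1]$. The reverse form of (10) shows that the integral of (12) is at least $M^{-r\kappa}/C$.

Partition the space into unit cubes. For a given cube, let $D$ be the maximum over $i,a,a'$ of $|\lfloor u_{a,i}\rfloor+\lfloor v_{a',i}\rfloor-M|$. Each $\lfloor u_{1,i}\rfloor$ is at most $M+D$, and it determines the other integer parts at time $i$ within $2D$. So at most $CM^{T+1}(1+D)^C$ cubes have a given value of $D$. By (10), each has mass at most

$$Ce^{-D}\prod_a\big(1+\lfloor u_{a,T}\rfloor\big)^{-\kappa}\big(1+\lfloor v_{a,T}\rfloor\big)^{-\kappa}.$$

The cubes with $D\ge\sqrt M$ therefore contribute less than any negative power of $M$. This remains true if they are weighted by a fixed power of $U+V\le3+D$.

On the other cubes $U+V\to1$ uniformly. If in addition $\min(U,V)\ge\eta>0$, then for large $M$ all $2r$ values at time $T$ exceed $\eta M/2$. The total mass of this event is at most $C_\eta M^{T+1-2r\kappa}=o(M^{-r\kappa})$. Hence $\min(U,V)\to0$ in probability. Symmetry between the $u_a$ and the $v_a$ completes the proof. ∎

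Given a cubic graph, place an independent copy $(U_p,V_p)$ at each vertex. For an integer $l$, put

$$\Lambda=\prod_{pp'}\big[(2U_p+2U_{p'}+V_p+V_{p'})\,(U_p+U_{p'}+2V_p+2V_{p'})\big]^l,\qquad\hat\tau_p=\operatorname{sign}(U_p-V_p).$$

When each pair equals $(1,0)$ or $(0,1)$, the bracket is 8 if the two signs agree and 9 otherwise.

As a function of one pair, $\Lambda$ is a multiple of a product $f$ of $6l$ affine forms, each with slopes in $\{1,2\}$ and a nonnegative constant term. The polynomials $f/f(1,0)$ have uniformly bounded coefficients. By Lemma 8 we can therefore fix $M$, independently of the graph, so that every such $f$ satisfies

$$\tfrac14f(1,0)\le\mathbb E\big[f(U,V);\,U>V\big]\le f(1,0),$$

and symmetrically for $U<V$. Integrating out one vertex at a time gives, with $\beta=l\log(9/8)$,

$$4^{-n}\le\frac{\mathbb E[\Lambda;\ \hat\tau=\tau]}{9^{3ln/2}\,e^{-\beta H(\tau)}}\le1.\tag{13}$$

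*CIR signals.* Give each vertex $2r$ coordinates $u_a,v_a$, and use the following rows.

- At each vertex, the rows $M(u_a+v_{a'})$ for all $a,a'$, with count $M^2$ at every time.
- For each edge, the two linear forms in $\Lambda$, written in the coordinates $u_1,v_1$ of its ends, with count $l$ at time $T$ and 0 at other times.
- At each vertex, the rows $9u_a$ and $9v_a$ for $a\ge2$, with count 0.

Every column of $A$ then sums to $rM+9$. We also have $\sum_{a,a'}(u_a+v_{a'})=r\sum_a(u_a+v_a)$. So by (9), the joint density of signal and data is $\Lambda$ times a product of normalised densities (12), with $b_i=(9+\gamma_i)/r$, times the $n$th power of a constant.

Thus (13) gives (5), and Lemma 6 applies. The function $\hat\tau$ depends only on $x_T$, so the conclusion also covers the filter.

*WF signals.* Multinomial emissions have no exponential factor, so we first obtain one from the prior. Let $\Pi$ be the product of the linear forms above, each raised to its count. It is a polynomial with nonnegative coefficients, of degree $N=O(n)$.

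Consider CIR coordinates sampled at a rational spacing $\Delta'$, chosen so that $rMc\in[1,2]$. Substitute $x=rM\tilde x$ in (9). Weighting by the vertex factors of $\Pi$ then gives (12), with $rMc$ in place of $c$ and $b_i=M(\gamma_i-1)\in[-4,0]$. These ranges do not depend on $M$, so (13) holds for a fixed large $M$.

As in Lemma 6, it is therefore NP-hard to approximate the prior moment $\mathbb E_{\mathrm{CIR}}\Pi$ within a factor $e^n$.

Now take a WF diffusion with these $2rn$ types and enough further types, all with parameter $\alpha$, to make $\theta\ge(T\Delta'+1)N^2$. On monomials $x^m$ in the original types, the generator of the rescaled process $\theta X_{t/\theta}$ acts as

$$x^m\mapsto\frac12\sum_km_k(m_k-1+\alpha)\,x^{m-e_k}-\frac{|m|}2\Big(1+\frac{|m|-1}\theta\Big)x^m .$$

The CIR generator is the same without the term in $1/\theta$.

In degree at most $N$, the two matrices have the same nonnegative off-diagonal entries, and their diagonals differ by at most $N^2/(2\theta)$. Hence each entry of the WF semigroup at time $t$ lies between $e^{-tN^2/(2\theta)}$ and 1 times the corresponding CIR entry. The stationary moments have ratio $\theta^{|m|}/(\theta)_{|m|}\in[e^{-N^2/(2\theta)},1]$. Since $\Pi$ has nonnegative coefficients, sampling at spacing $\Delta'/\theta$ gives

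$$e^{-1/2}\le\frac{\theta^N\,\mathbb E_{\mathrm{WF}}\Pi}{\mathbb E_{\mathrm{CIR}}\Pi}\le1 .$$

Divide the rows by $rM+9$, and add one category with count 0 that is emitted by the further types. The likelihood of this multinomial instance is a known multiple of $\mathbb E_{\mathrm{WF}}\Pi$. So it is NP-hard to approximate within a factor 2.

Finally, suppose (S) could be performed in polynomial time. Ignoring multinomial coefficients, adding one count to $y_{ij}$ multiplies the likelihood by $\mathbb E[a_j\cdot X_i\mid y_{0:T}]$.

Expand the linear forms into monomials and apply Theorems 1 and 4 of Kon Kam King et al. (2021). The posterior law of $X_i$ is then a mixture of Dirichlet laws with parameters $\alpha+m_k$, where $|m|\le N$. So $a_j\cdot X_i/\max_ka_{jk}$ lies in $[0,1]$ and has mean at least $\alpha/(\theta+N)$.

Polynomially many draws therefore estimate each of the $N$ factors within relative error $1/(4N)$, with high probability. This approximates the likelihood within a factor 2. Hence NP ⊆ BPP, which implies NP = RP. ∎

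### Proof of Proposition 5

Put $\nu=\alpha-1$. Let $m(w)$ and $v(w)$ be the mean and variance of the law on the nonnegative integers with weights proportional to $w^{2l}/(l!\,(\alpha)_l)$.

By (9), the second derivative of the log density at $x$ in the direction $(s_ix_i)_i$ is

$$-\nu\sum_{i=0}^Ts_i^2+\sum_{i=1}^T\Big\{v(w_i)(s_{i-1}+s_i)^2-m(w_i)(s_{i-1}^2+s_i^2)\Big\},\qquad w_i=c\sqrt{x_{i-1}x_i}.$$

Each brace is at most $\frac12D(w_i)(s_{i-1}^2+s_i^2)$, where $D=4v-2m$. So it suffices to show that $D(w_i)\le\nu$.

The weights satisfy $\mathbb E[l(l+\nu)]=w^2$. Hence $v=w^2-m^2-\nu m$, and in particular $m<w$. Also $wm'=2v$. Combining these identities gives

$$wD'=(4\nu+2)\,m-(4m+2\nu-1)\,D .$$

At a point where $D=\nu$, the right side equals $2m-\nu(2\nu-1)$. This is negative if $2w\le\nu(2\nu-1)$. Since $D(0)=0$, we conclude that $D<\nu$ throughout this range. On the box we have $2w_i\le x_*/\sinh(\Delta/4)\le\nu(2\nu-1)$, which proves log-concavity.

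Now apply Fact A to the joint density restricted to $(0,x_*]^{K(T+1)}$, with the inner ball of radius $x_*/4$ at the centre of the box. By Chernoff's bound, the prior probability of leaving the box is at most $K(T+1)2^\alpha e^{-x_*/2}$. This also bounds the mean of the posterior probability of leaving it. By Markov's inequality, the restriction removes at most a fraction $\varepsilon$ of the posterior mass, and of the likelihood, on a set of data with the stated probability. ∎
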